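# Teaching Sentential Forms without Collusion: A Second Parse Tree Can Cost Exponentially Many Examples

Claude

*Autonomous unpublished manuscript*

> "The road is long through precepts, but short and effective through examples."
>
> Seneca, *Letters to Lucilius*, 6

**Abstract**

Shinohara and Miyano showed that two examples teach any sentential form of an unambiguous context-free grammar. We determine how far this extends when teacher and learner may not collude. A grammar of size $s$ with at most two parse trees per word can require $2^{\Omega(s)}$ examples, even for approximate teaching. Conversely, with at most $k$ parse trees per word, $k\log(2k)\,2^{O(s)}$ examples suffice, however long the target is. The learner for this upper bound is computable, but we do not bound its running time or the lengths of the examples. For one fixed grammar of unbounded ambiguity, no number of examples suffices for all targets.

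## 1. Introduction

Shinohara and Miyano [SM89] introduced teaching with a manual and illustrated it as follows. A context-free grammar is known to the learner, and the target is the language $L(\alpha)$ of one of its sentential forms. If the grammar is unambiguous, a learner that takes least upper bounds of positive examples can be taught with two words. The number two depends neither on the target nor on the grammar, and further correct examples cannot mislead the learner.

Goldman and Mathias [GM96] later made the last property a general criterion for the absence of collusion. The least number of examples compatible with it is the no-clash teaching dimension of Kirkpatrick, Simon and Zilles [KSZ19]. It can be much smaller than the teaching dimension of [SM91] and [GK95], which must serve every consistent learner.

Constant bounds are known for classes with small spanning sets [GRSZ17] and for some classes of pattern languages [Gao19]. The general bound in terms of VC dimension [HWLW17] does not help here, since the sentential forms of $S\to XS\mid\lambda$, $X\to a\mid b$ already have infinite VC dimension. De la Higuera [Hig97] proved that context-free grammars have no characteristic samples of polynomial total length, but there the grammar itself is the target. We know of no earlier bound for collusion-free teaching of the sentential forms of an ambiguous grammar.

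One might expect that $k$ parse trees per word raise the number two to some function of $k$. We show that this fails for $k=2$. Let $M(s,k)$ be the worst-case number of examples for collusion-free teaching, over grammars of size at most $s$ with at most $k$ parse trees per word. While $M(s,1)\le 2$ by [SM89], we prove

$$M(s,k)=2^{\Theta(s)}\quad(2\le k\le 2^s),\qquad\qquad M(s,\infty)=\infty\quad(s\ge 27).$$

For each fixed $k\ge2$, the order $2^{\Theta(s)}$ also holds for positive examples alone. Thus independence of the grammar is lost at the second parse tree. Independence of the target survives every finite degree of ambiguity, and can be lost beyond that.

Sections 2 and 3 fix the notation and the model. Section 4 gives the lower bounds. Section 5 introduces a weight on words, which Section 6 uses to select examples. The upper bounds are proved in Section 7.

## 2. Preliminary

Logarithms are to base 2, $\lambda$ is the empty word, and $[n]=\{1,\dots,n\}$.

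**Definition 1.** Let $G$ be a context-free grammar with terminal alphabet $\Sigma$ and start symbol $S$. We assume that every symbol occurs in the derivation of some word. The *size* of $G$ is the sum of $1+|\rho|$ over its productions $X\to\rho$. We call $G$ *$k$-ambiguous* if every word has at most $k$ parse trees. We put $L(\alpha)=\{x\in\Sigma^*\mid\alpha\stackrel*\Rightarrow x\}$ and $\mathcal C(G)=\{L(\alpha)\mid S\stackrel*\Rightarrow\alpha\}$.

A *tree* is a derivation tree, with any symbol at the root, in which every nonterminal node is expanded by a production. A node expanded by $X\to\lambda$ has no children. For a string of symbols $\gamma$, a *$\gamma$-forest* is a sequence of trees whose roots spell $\gamma$. We call $\gamma$ *unambiguous* if distinct $\gamma$-forests have distinct yields. Nodes of different $\gamma$-forests are identified by their addresses.

A *partial* $\gamma$-forest $p$ may also have unexpanded nonterminal nodes, called *open leaves*. A forest *extends* $p$ if it is obtained by attaching trees at the open leaves. We denote by $L(p)$ the set of yields of such forests. Thus $\mathcal C(G)$ consists of the languages $L(p)$ of the partial trees with root $S$.

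**Definition 2.** A tree with root $X$ is *short* if its yield is a shortest word of $L(X)$. We denote by $\tau(G)$ the largest number of nodes of a short tree.

Every subtree of a short tree is short.

**Lemma 1.** *Let $G$ be $k$-ambiguous and of size $s$. Then no nonterminal occurs twice on a path of a short tree, and $\tau(G)\le2^s$.*

*Proof.* A repetition gives $X\stackrel+\Rightarrow uXu'$. If $uu'\ne\lambda$, the tree is not short. If $uu'=\lambda$, some word has infinitely many parse trees.

Let $r_X$ be the length of the longest right side for $X$. By induction on $|N'|$, a tree without repetitions whose nonterminals lie in a set $N'$ has at most $\prod_{X\in N'}(1+r_X)$ nodes. This product is at most $2^s$. □

We use two known inequalities for a random vector $\xi\in\{0,1\}^W$ with independent, identically distributed coordinates, where $W$ is finite.

**Fact 1** (Harris [Har60]). *If $g$ is increasing and $h$ is decreasing, then $\mathbb E[g(\xi)h(\xi)]\le\mathbb E[g(\xi)]\,\mathbb E[h(\xi)]$.*

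**Fact 2** (Talagrand [Tal95, Theorem 3.1.1], for two points). *Let $\mathcal D\subseteq\{0,1\}^W$ have positive probability, and let*

$$\rho(\xi)=\min_{\xi',\xi''\in\mathcal D}\bigl|\{v\in W\mid\xi_v\ne\xi'_v\text{ and }\xi_v\ne\xi''_v\}\bigr|.$$

*Then $\mathbb E[2^{\rho(\xi)}]\le\Pr(\mathcal D)^{-2}$.*

## 3. Learner and Manual

**Definition 3.** An *example* is a word labeled positive or negative. It is *correct* for a language $L$ if its label agrees with membership in $L$. A *learner* $Q$ is any function from finite sequences of examples to languages.

A finite set $T$ of examples correct for $L$ is a *manual* for $L$ if $Q$ outputs $L$ on every finite sequence of examples that are correct for $L$ and include all of $T$. It is an *$\varepsilon$-manual under a distribution $P$* if all these outputs differ from $L$ on a set of probability at most $\varepsilon$.

Allowing additional correct examples is the condition of [GM96]. The definition in [SM89] does not impose it, but the two-word manual given there satisfies it. Without such a condition, one example could simply encode the name of the target.

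**Definition 4.** We denote by $m(G)$ the least $m$ such that, for some learner, every $L\in\mathcal C(G)$ has a manual of at most $m$ examples. It is $\infty$ if there is no such $m$. We define $m^+(G)$ in the same way for manuals of positive examples. We denote by $M(s,k)$ and $M^+(s,k)$ their suprema over $k$-ambiguous grammars of size at most $s$, where $k=\infty$ means no restriction.

**Definition 5.** An *$n$-cube* is a family of languages $L_I=K_0\cup\bigcup_{i\in I}K_i$ for $I\subseteq[n]$, where $K_0,\dots,K_n$ are pairwise disjoint and $K_1,\dots,K_n$ are nonempty.

Parts (1) and (2) of the next lemma are the argument of [KSZ19] for the power set. We write $H_2$ for the binary entropy function.

**Lemma 2.** *Fix an $n$-cube and a learner.*

*(1) If every $L_I$ has a manual $T_I$, then $|T_I|\ge n/2$ for some $I$.*

*(2) If all these manuals are positive, then $|T_{[n]}|\ge n$.*

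*(3) Let $P$ be uniform on words $w_1,\dots,w_n$ with $w_i\in K_i$. Let $0<\varepsilon,c<1/2$ satisfy $c+H_2(c)+H_2(\varepsilon)<1$. If every $L_I$ has an $\varepsilon$-manual $T_I$ under $P$, then $|T_I|>cn$ for some $I$.*

*Proof.* Let $J_I$ be the set of $i\in[n]$ such that $T_I$ mentions a word of $K_i$. Then $|J_I|\le|T_I|$.

Suppose that $I$ and $I'$ differ only in $i$. Then $i\in J_I\cup J_{I'}$, since otherwise $T_I\cup T_{I'}$ is correct for both languages and the learner must output both. There are $n2^{n-1}$ such pairs, which gives (1). For positive manuals we have $i\notin J_{[n]\setminus\{i\}}$, which gives (2).

For (3), assume that $|T_I|\le cn$ for all $I$. Classify the sets $I$ by the pair $(J_I,I\cap J_I)$. There are at most $2^{(H_2(c)+c)n}$ classes. The union of the manuals in one class is correct for every language in that class, so a single output is within $\varepsilon$ of all of them. Hence a class has at most $2^{H_2(\varepsilon)n}$ members. The classes then contain fewer than $2^n$ sets, a contradiction. □

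## 4. Lower Bounds

In the following grammar, a word that would reveal two features of the target has a second parse tree that reveals none.

**Theorem 1.** *Let $r\ge1$ and $n=2^r$. There is a 2-ambiguous grammar $G_r$ over three letters, with size $O(r)$ and $\tau(G_r)=O(n)$, such that $\mathcal C(G_r)$ contains an $n$-cube. Hence $m(G_r)\ge n/2$ and $m^+(G_r)\ge n$. Moreover, under a suitable distribution, every learner needs $\varepsilon$-manuals of size $\Omega(n)$ for each fixed $\varepsilon<1/2$.*

*Proof.* Let $\Sigma=\{a,b,c\}$ and $z=ba^nc$. We call $a$ and $z$ *blocks*. They form a prefix code. Put

$$E=\{a^iza^jb\mid i,j\ge0,\ i+j+2\le n\}.$$

The grammar generates $E^*\{a,z\}^n\Sigma^*$ by the following productions:

$$
\begin{array}{lll}
S\to WX_rF, & W\to D_r\,b\,W\mid\lambda, & F\to aF\mid bF\mid cF\mid\lambda,\\
Z\to bA_rc,\\
X_0\to a\mid Z, & X_j\to X_{j-1}X_{j-1} & (1\le j\le r),\\
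A_0\to a, & A_j\to A_{j-1}A_{j-1} & (1\le j\le r),\\
B_0\to\lambda, & B_j\to B_{j-1}\mid A_{j-1}B_{j-1} & (1\le j<r),\\
C_0\to Z, & C_j\to C_{j-1}A_{j-1}\mid A_{j-1}C_{j-1} & (1\le j<r),\\
D_1\to C_0B_0, & D_j\to D_{j-1}\mid A_{j-1}D_{j-1}\mid C_{j-1}B_{j-1} & (2\le j\le r).
\end{array}
$$

By induction on $j$, the indexed nonterminals generate the following words, each with exactly one tree:

- $X_j$ generates all words of $2^j$ blocks.
- $A_j$ generates $a^{2^j}$, and $B_j$ generates the $a^i$ with $i<2^j$.
- $C_j$ generates the words of $2^j$ blocks with exactly one $z$.
- $D_j$ generates the words of fewer than $2^j$ blocks with exactly one $z$.

In particular $L(D_rb)=E$. The size is $O(r)$, and every short tree has $O(n)$ nodes.

Every word of $E$ ends at its second $b$, so $E$ is a prefix code. Hence every word has a unique factorization $w=e_1\cdots e_m\,\mathrm{rem}(w)$ in which $e_i\in E$ and $\mathrm{rem}(w)$ has no prefix in $E$. The parse trees of $w$ correspond bijectively to the *levels* $h\in\{0,\dots,m\}$ for which $e_{h+1}\cdots e_m\,\mathrm{rem}(w)$ has a prefix $x\in\{a,z\}^n$.

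*Claim.* If $w$ has a parse tree at a level $h<m$, then $h=m-1$ and $\mathrm{rem}(w)$ begins with $a^n$.

*Proof.* Write $e_{h+1}=a^iza^jb$. The first $i+j+1$ blocks of $x$ spell $a^iza^j$. Since $i+j+2\le n$, there is a next block. It begins with $b$, so it is $z$. Thus $e_{h+1}$ is followed in $w$ by $a^nc$. Every word of $E$ has a $b$ among its first $n-1$ letters, so $h+1=m$.

By the claim only the levels $m-1$ and $m$ can occur. Hence $G_r$ is 2-ambiguous.

For $I\subseteq[n]$ consider the sentential form

$$\alpha_I=W\,Y_1\cdots Y_n\,F,\qquad Y_i=\begin{cases}X_0&\text{if }i\in I,\\ a&\text{otherwise.}\end{cases}$$

Put $x_0=a^n$ and $x_i=a^{i-1}za^{n-i}$ for $i\in[n]$. Let $K_i$ be the set of words $w$ such that $\mathrm{rem}(w)$ begins with $x_i$. These sets are pairwise disjoint, and $x_i\in K_i$. Clearly $K_0\cup\bigcup_{i\in I}K_i\subseteq L(\alpha_I)$.

Conversely, let $\alpha_I$ derive $w$ at level $h$, and let $x$ be the part derived from $Y_1\cdots Y_n$. If $h<m$, then $w\in K_0$ by the claim. If $h=m$, then $x$ has no prefix in $E$, so it has at most one block $z$. Thus $x=x_0$ or $x=x_i$ with $i\in I$.

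Therefore the languages $L(\alpha_I)$ form an $n$-cube, and Lemma 2 applies. □

**Remark 1.** The learner of [SM89] starts from a sentential form derivable from the target. Such knowledge does not weaken Theorem 1, since every $\alpha_I$ derives $\alpha_\emptyset$.

Without a bound on ambiguity, one grammar contains cubes of every dimension.

**Theorem 2.** *There is a grammar $G_\infty$ of size 27, with finitely many parse trees for each word, whose sentential forms of length $4n+3$ contain an $n$-cube for every $n\ge1$. Hence $m(G_\infty)=\infty$.*

*Proof.* Take the productions

$$S\to cSX\mid W,\quad X\to Y\mid b,\quad Y\to a\mid\lambda,\quad W\to FbFbF\mid\lambda,\quad F\to aF\mid bF\mid\lambda.$$

No nonterminal derives itself alone in one or more steps, so each word has finitely many parse trees.

For $I\subseteq[n]$, let $\hat I$ consist of the odd numbers in $[2n+1]$ and the numbers $2i$ with $i\in I$. Put $\alpha_I=c^{2n+1}WY_1\cdots Y_{2n+1}$, where $Y_j=X$ for $j\in\hat I$ and $Y_j=Y$ otherwise. Every word derived from $\alpha_I$ has the form $c^{2n+1}u$ with $u\in\{a,b\}^*$.

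Such a word lies in every $L(\alpha_I)$ if $u$ has at least two $b$'s. If $u$ has no $b$, it lies in $L(\alpha_I)$ exactly when $|u|\le2n+1$. If $u=a^iba^j$, it lies in $L(\alpha_I)$ exactly when $\hat I$ meets the interval $[i+1,\,2n+1-j]$. This depends on $I$ only when the interval is a single even number $2h$, and then it means $h\in I$. Hence the $L(\alpha_I)$ form an $n$-cube. □

## 5. Weight of Minimal Words

The rest of the paper shows that Theorem 1 is optimal up to the constant in the exponent. Fix a $k$-ambiguous grammar $G$ of size $s$, and put

$$\ell=s\,\tau(G)+1,\qquad q=24\ell^7,\qquad R=4\ell^3q=96\ell^{10},\qquad R_k=2R(1+\log k).$$

In Theorem 1, the second parse tree reads a proper factor of the intended part of the example. We shall therefore use words that have no such factor.

**Definition 6.** For $D\subseteq\Sigma^*$, we denote by $\mathrm{Min}(D)$ the set of words of $D$ with no proper factor in $D$.

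For each production, fix a *test tree* that uses this production at the root and has short trees below it. Its yield is a *test word*. Let $\zeta$ be the concatenation of all test words. Then $|\zeta|\le\ell-1$.

For $a\in\Sigma$, let $E_a$ be the $\ell\times\ell$ matrix whose entry $(i,i+1)$ is 1 when the $i$th letter of $\zeta$ is $a$, and whose other entries are 0. Let $J$ be the all-ones matrix.

**Definition 7.** We put

$$\mu(a)=\Bigl(1-\frac1\ell\Bigr)E_a+\frac1{2\ell^3}J$$

and extend $\mu$ multiplicatively to words. The *weight* $\omega(x)>0$ is the sum of the entries of $\mu(x)$. For a language $D$, we put $\omega(D)=\sum_{x\in D}\omega(x)$.

**Lemma 3.** *The weight $\omega(\Sigma^*)$ is finite, and the following hold.*

*(1) $\omega(D)\le4\ell^2\,\omega(\mathrm{Min}(D))$ for every $D\subseteq\Sigma^*$.*

*(2) $\mu(y)_{ij}\ge\frac1q\sum_{x\in\Sigma^*}\mu(x)_{ij}$ for every nonempty test word $y$ and all $i,j\in[\ell]$.*

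*Proof.* Since $|\Sigma|\le\ell$, all row and column sums of $\sum_a\mu(a)$ are at most $1-\frac1\ell+\frac1{2\ell}=1-\frac1{2\ell}$. Hence all row and column sums of $\sum_x\mu(x)$ are at most $2\ell$. This gives finiteness, and also

$$\sum_{u,u'\in\Sigma^*}\omega(uxu')\le4\ell^2\omega(x).$$

Every word of $D$ has a factor in $\mathrm{Min}(D)$, so (1) follows.

For (2), expand the product $\mu(y)$. Use the term $J$ for the first and last letters, and follow an occurrence of $y$ in $\zeta$ for the other letters. This gives

$$\mu(y)_{ij}\ge\frac1{4\ell^6}\Bigl(1-\frac1\ell\Bigr)^{\ell-1}\ge\frac1{12\ell^6}=\frac{2\ell}{q}.\qquad\square$$

**Remark 2.** The scalar weight $(2|\Sigma|)^{-|x|}$ would need $q$ exponential in $\tau(G)$. The matrices are what make the final bound singly exponential in $s$.

## 6. Which Examples to Choose

**Definition 8.** Fix a $\gamma$-forest $f$. Let $V$ be the set of its nodes whose labels have at least two productions.

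1. For a partial forest $p$ extended by $f$, $\mathrm{free}(p)$ is the set of nodes of $V$ that are not expanded in $p$.
2. A node $v$ of $f$ is *present* in a $\gamma$-forest $g$ if $g$ and $f$ use the same production at every proper ancestor of $v$.
3. $\mathrm{diff}(g)$ is the set of nodes of $V$ that are not present in $g$, or at which $g$ and $f$ use different productions.

Both $\mathrm{free}(p)$ and $\mathrm{diff}(g)$ are closed under taking descendants in $V$.

**Lemma 4.** *A $\gamma$-forest $g$ extends $p$ if and only if $\mathrm{diff}(g)\subseteq\mathrm{free}(p)$.*

*Proof.* The forest $g$ extends $p$ exactly when it agrees with $f$ at all nodes expanded in $p$. These nodes are closed under ancestors, so agreement keeps them out of $\mathrm{diff}(g)$. If agreement fails, a topmost expanded node of disagreement lies in $\mathrm{diff}(g)\setminus\mathrm{free}(p)$. □

Until the end of Lemma 7, assume that $\gamma$ is unambiguous and that all trees of $f$ are short. We identify a word of $L(\gamma)$ with its forest. By Lemma 1, the nodes of $V$ have depths in $\{0,\dots,\ell-1\}$.

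For each $v\in V$, choose a test tree whose root has the label of $v$ but uses a different production than $f$ does at $v$. Its yield is nonempty. Otherwise the short subtree of $f$ at $v$ would also yield $\lambda$, and $\gamma$ would be ambiguous.

If $v$ is present in $x$, let $x^v$ be obtained by replacing the subtree at $v$ with this test tree. Writing ${\downarrow}v$ for $v$ together with its descendants in $V$, we have

$$\mathrm{diff}(x^v)=\mathrm{diff}(x)\cup{\downarrow}v.\tag{$*$}$$

A *run* is a word $x=a_1\cdots a_h\in L(\gamma)$ together with states $\sigma_0,\dots,\sigma_h\in[\ell]$. Its weight is $\prod_i\mu(a_i)_{\sigma_{i-1}\sigma_i}$. The runs of $x$ have total weight $\omega(x)$.

**Lemma 5.** *Let $W_0\subseteq V$ consist of nodes of equal depth. The runs can be partitioned into classes, called frames, with the following properties.*

*(1) In one frame, the same set $W\subseteq W_0$ is present in all words, and the words differ only in their subtrees at $W$.*

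*(2) Draw a run from a frame with probability proportional to its weight. Then the subtrees at the nodes $v\in W$ are independent, and each is the test tree of $v$ with probability at least $1/q$.*

*Proof.* Given a run, turn the present nodes of $W_0$ into open leaves. Record the resulting partial forest, and the states before and after each of its terminal and open leaves. A frame consists of the runs with the same record. This gives (1).

Presence of a node of $W_0$ depends only on nodes of smaller depth. Since $\gamma$ is unambiguous, the runs in a frame therefore correspond bijectively to the following choices. For each $v\in W$, choose a word derived from its label, and a state sequence for that word with the recorded end states $i_v,j_v$.

The weight of the run is a constant times the product of the weights of these choices, so they are independent. The choices at $v$ with word $y$ have total weight $\mu(y)_{i_vj_v}$. Now (2) follows from Lemma 3 (2). □

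The next lemma says that a few words from a heavy set can differ from $f$ almost everywhere on $W_0$. Neither bound depends on $|W_0|$.

**Lemma 6.** *Let $W_0\subseteq V$ consist of nodes of equal depth. Let $C\subseteq L(\gamma)$ be nonempty, and suppose that $x^v\in C$ whenever $x\in C$ and $v\in W_0$ is present in $x$. Let $H\subseteq C$ satisfy $\omega(H)\ge\delta\,\omega(C)$ with $\delta>0$. Then there are $x_1,\dots,x_{2q}\in H$, not necessarily distinct, such that*

$$\Bigl|W_0\setminus\bigcup_i\mathrm{diff}(x_i)\Bigr|\le2q\log\frac1\delta.$$

*Proof.* By averaging, there is a frame in which the word $x$ of a random run satisfies

$$\Pr(x\in H)\ge\delta\Pr(x\in C)>0.$$

Let $W$ be its set of present nodes. The nodes of $W_0\setminus W$ lie in $\mathrm{diff}(x)$ for every word of the frame, so only $W$ has to be covered.

By Lemma 5 we can generate $x$ as follows. Draw independent bits $\xi_v$ for $v\in W$, with $\Pr(\xi_v=1)=1/q$. If $\xi_v=1$, put the test tree at $v$. Otherwise draw the subtree at $v$ independently from the appropriate residual distribution. We identify $\xi$ with the set $\{v\mid\xi_v=1\}$, so that $\xi\subseteq\mathrm{diff}(x)$.

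Changing $\xi_v$ from 0 to 1 replaces $x$ by $x^v$. Hence $g(\xi)=\Pr(x\in C\mid\xi)$ is increasing. Let $\mathcal D$ be the family of subsets of $W$ that are contained in $\mathrm{diff}(x')$ for some word $x'\in H$ of the frame. Its indicator is decreasing. Since $x\in H$ implies both $x\in C$ and $\xi\in\mathcal D$, Fact 1 gives

$$\delta\,\mathbb E[g]\le\Pr(x\in H)\le\mathbb E[g\cdot1_{\mathcal D}]\le\mathbb E[g]\Pr(\mathcal D).$$

Thus $\Pr(\mathcal D)\ge\delta$. By Fact 2 and Jensen's inequality, $\mathbb E[\rho(\xi)]\le2\log\frac1\delta$.

Now color the nodes of $W$ independently and uniformly with $q$ colors. Each color class is distributed as $\xi$. So for some coloring, the values of $\rho$ on the $q$ classes sum to at most $2q\log\frac1\delta$. Any set $\xi$ is covered, apart from at most $\rho(\xi)$ nodes, by two members of $\mathcal D$. Taking the corresponding two words of $H$ for each class proves the lemma. □

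**Lemma 7.** *Let $\mathcal P$ be a nonempty set of partial forests extended by $f$. There is a set $T$ of at most $R$ words such that:*

*(1) $T\subseteq L(p)$ for some $p\in\mathcal P$.*

*(2) The sets $\mathrm{free}(p)$, for those $p\in\mathcal P$ with $T\subseteq\Sigma^*L(p)\Sigma^*$, coincide outside a set of at most $R$ nodes.*

*Proof.* We choose the words in two stages. Put $D=\bigcup_{p\in\mathcal P}L(p)$ and $e=2q\ell\log(4\ell^2)$.

List the finite set $\mathcal P$ in nonincreasing order of $|\mathrm{free}(p)|$. Let $C_p$ consist of the words of $L(p)$ that lie in no earlier language. These sets partition $D$. By Lemma 3 (1), there is a $p^*$ such that $C=C_{p^*}$ is nonempty and $H=C\cap\mathrm{Min}(D)$ satisfies $\omega(H)\ge\omega(C)/(4\ell^2)$.

If $x\in C$ and $v\in\mathrm{free}(p^*)$ is present in $x$, then $(*)$ gives

$$\mathrm{diff}(x)\subseteq\mathrm{diff}(x^v)\subseteq\mathrm{free}(p^*).$$

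By Lemma 4, $x^v$ lies in $L(p^*)$ and in no earlier language. Hence Lemma 6 applies to the nodes of $\mathrm{free}(p^*)$ at each of the $\ell$ depths. We obtain a nonempty set $T_0\subseteq H$ of at most $2q\ell$ words such that $U_0=\bigcup_{x\in T_0}\mathrm{diff}(x)$ contains all but at most $e$ nodes of $\mathrm{free}(p^*)$.

For the second stage, given $U_i$, put

$$\mathcal P_i=\{p\in\mathcal P\mid U_i\subseteq\mathrm{free}(p)\},\qquad D_i=\bigcup_{p\in\mathcal P_i}L(p).$$

If some $x\in\mathrm{Min}(D_i)$ has $\mathrm{diff}(x)\not\subseteq U_i$, choose it and put $U_{i+1}=U_i\cup\mathrm{diff}(x)$. Otherwise stop. Let $T$ consist of the words chosen in both stages.

*Claim 1.* We have $|T|\le R$, and (1) holds.

*Proof.* We have $p^*\in\mathcal P_0$. Each word of the second stage lies in $L(p)$ for some $p\in\mathcal P_i$, so every $\mathcal P_i$ is nonempty.

If $p\in\mathcal P_0$, then $L(p)$ contains $T_0$ and therefore meets $C$. So $p$ is not earlier than $p^*$, and $|\mathrm{free}(p)|\le|U_0|+e$. Since $U_i$ grows at each step, the second stage has at most $e$ steps. Thus $|T|\le2q\ell(3+2\log\ell)\le4q\ell^3=R$. Any member of the last $\mathcal P_i$ satisfies (1).

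Denote the last $U_i,\mathcal P_i,D_i$ by $U,\mathcal P',D'$.

*Claim 2.* If $p\in\mathcal P$ and $T\subseteq\Sigma^*L(p)\Sigma^*$, then $p\in\mathcal P'$.

*Proof.* A word of $T_0$ lies in $\mathrm{Min}(D)$ and has a factor in $L(p)\subseteq D$. So it lies in $L(p)$ itself, and $p\in\mathcal P_0$. If $p\in\mathcal P_i$, the same argument with $D_i$ shows that the next chosen word lies in $L(p)$. Hence $p\in\mathcal P_{i+1}$.

*Claim 3.* The set $Y=\bigl(\bigcup_{p\in\mathcal P'}\mathrm{free}(p)\bigr)\setminus U$ has at most $R$ nodes.

*Proof.* Let $K=\{x\in L(\gamma)\mid\mathrm{diff}(x)\subseteq U\}$. It contains the yield of $f$, so $\omega(K)>0$. The stopping rule gives $\mathrm{Min}(D')\subseteq K$, and hence $\omega(D')\le4\ell^2\omega(K)$.

Each $v\in Y$ is present in every word of $K$. Put $K^v=\{x^v\mid x\in K\}$. By $(*)$ and Lemma 4, $K^v\subseteq D'$.

Apply Lemma 5 with $W_0=\{v\}$. In each frame that contains a run of a word of $K$, at least a fraction $1/q$ of the weight belongs to a word of $K^v$. Therefore $\omega(K^v)\ge\omega(K)/q$.

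By $(*)$, the sets $K^v$ for distinct nodes $v\in Y$ of equal depth are disjoint. So $Y$ has at most $4\ell^2q$ nodes at each depth, and at most $4\ell^3q=R$ in all.

Every $p\in\mathcal P'$ satisfies $U\subseteq\mathrm{free}(p)\subseteq U\cup Y$. Thus Claims 2 and 3 give (2). □

## 7. Teaching with a Bounded Manual

**Definition 9.** A *hypothesis* is a partial tree with root $S$ in which the label of every open leaf has at least two productions. For a set $\mathcal P$ of hypotheses and a set $T$ of words, we put $\mathcal P[T]=\{p\in\mathcal P\mid T\subseteq L(p)\}$.

Every language of $\mathcal C(G)$ is the language of a hypothesis. Indeed, expanding an open leaf with only one production preserves the language, and these expansions terminate because they stay inside any parse tree extending the partial tree.

A hypothesis extended by a given parse tree is determined by $\mathrm{free}(p)$, whose topmost nodes are its open leaves. For each word $w$, the hypotheses with $w\in L(p)$ are finite in number and can be listed effectively.

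**Lemma 8.** *Let $\mathcal P$ be a nonempty set of hypotheses, and let $w$ be a shortest word of $\bigcup_{p\in\mathcal P}L(p)$. There is a set $T\ni w$ of at most $1+kR_k$ words such that $\mathcal P[T]$ is nonempty and splits into at most $k$ groups with the following property. The members of a group are extended by one parse tree of $w$, and their sets $\mathrm{free}(p)$ with respect to this tree coincide outside at most $R_k$ nodes. In particular, $|\mathcal P[T]|\le k2^{R_k}$.*

*Proof.* Start with $T=\{w\}$. Assign to each $p\in\mathcal P[T]$ a parse tree of $w$ that extends it. This defines at most $k$ groups.

We treat the groups in turn, enlarging $T$ and keeping $\mathcal P[T]$ nonempty. We call the members of the current $\mathcal P[T]$ *survivors*. A group with no survivors is skipped. Since groups only shrink, later steps preserve what earlier steps have achieved.

Consider the group of a tree $t$. For each member $p$, the word $w$ is shortest in $L(p)$, so the subtrees of $t$ at the open leaves of $p$ are short. Let $f$ be the sequence of maximal short subtrees of $t$, from left to right, and let $\gamma$ be the string of their roots. All nodes of $t$ outside $f$ are expanded in every member of the group. Distinct $\gamma$-forests complete these nodes to distinct parse trees. Hence no word has more than $k$ $\gamma$-forests.

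By repeatedly removing the shortest ambiguous prefix, write

$$\gamma=\gamma_0Y_1\gamma_1\cdots Y_r\gamma_r.$$

Here each $Y_j$ is one symbol, each $\gamma_j$ is unambiguous and possibly empty, and each $\gamma_{j-1}Y_j$ is ambiguous. Some word then has at least $2^r$ $\gamma$-forests, so $r\le\log k$.

Let $f_j$ and $p_j$ be the parts of $f$ and $p$ rooted at $\gamma_j$. For $j=0,\dots,r$ in turn, apply Lemma 7 to $f_j$ and the parts $p_j$ of the survivors of the group. Let $T_j$ be the resulting set. Let $u$ and $u'$ be the yields of the parts of $f$ to the left and right of $f_j$. We add the words $uxu'$ for $x\in T_j$ to $T$.

For each $p$ in the group we have $L(p)=L'\,L(p_j)\,L''$, where $u$ is a shortest word of $L'$ and $u'$ is a shortest word of $L''$. By Lemma 7 (1), some member of the group survives.

Conversely, suppose that $uxu'\in L(p)$. In a factorization according to $L'L(p_j)L''$, the first factor has length at least $|u|$ and the last has length at least $|u'|$. So the middle factor is a factor of $x$. Every survivor of the group therefore satisfies $T_j\subseteq\Sigma^*L(p_j)\Sigma^*$. By Lemma 7 (2), their sets $\mathrm{free}(p)$ vary on at most $R$ nodes of $f_j$.

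The trees of $f$ at $Y_1,\dots,Y_r$ have at most $\tau(G)\le R$ nodes each. Thus the group costs at most $(r+1)R\le R_k$ words, and leaves at most $(2r+1)R\le R_k$ varying nodes. □

We can now prove the upper bounds.

**Theorem 3.** *Let $G$ be a $k$-ambiguous grammar of size $s$, and let $R_k=192(1+\log k)(s\,\tau(G)+1)^{10}$. Then*

$$m(G)\le3kR_k,\qquad m^+(G)\le2k(R_k+1)^k.$$

*Both bounds are attained by learners computable from $G$ and $k$.*

**Remark 3.** With Lemma 8 in hand, the proof combines three known devices: the peeling of recursive teaching [ZLHZ11], halving [BF72], and teaching by spanning sets [GRSZ17].

*Proof of Theorem 3.* Let $\mathcal P_1$ be the set of all hypotheses. As long as $\mathcal P_i$ is nonempty, take a set $T_i$ as in Lemma 8 and put

$$\mathcal B_i=\mathcal P_i[T_i],\qquad\mathcal P_{i+1}=\mathcal P_i\setminus\mathcal B_i.$$

We call $\mathcal B_i$ the $i$th *layer*.

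*Claim 1.* Every hypothesis belongs to a layer, and its layer can be computed.

*Proof.* Suppose that $L(p)$ has a word of length $n$. While $p\in\mathcal P_i$, each member of $\mathcal B_i$ generates a word of length at most $n$. There are only finitely many such hypotheses and the layers are nonempty. Hence $p$ is eventually removed.

The set $\mathcal P_i$ omits a known finite set of hypotheses. If it is nonempty, we can find a shortest word $w$ generated by one of its members. For any finite $T\ni w$, we can then compute $\mathcal P_i[T]$ and check the conclusion of Lemma 8. We take for $T_i$ the first suitable set in a fixed enumeration.

Both learners begin in the same way. They list the hypotheses that generate all positive examples received, and compute the last layer $\mathcal B$ containing one of them. If there is no positive example or no such hypothesis, they output $\emptyset$.

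Let the target be $L=L(p^*)$ with $p^*\in\mathcal B_i$. Its manual will contain $T_i$ as positive examples. No hypothesis in a later layer generates all of $T_i$. So on every correct sequence containing the manual, the learner finds $\mathcal B=\mathcal B_i$. It remains to identify $L$ within this layer.

*Claim 2.* At most $R_k+\log k+1$ further examples suffice.

*Proof.* The learner goes through all words up to the length of its longest example, ordered by length and then lexicographically. If a word occurs among the examples, it takes the given label. Otherwise it takes the majority label among the current members of $\mathcal B$, with ties counted as positive. In either case it deletes the members that disagree. At the end it outputs the language of the first remaining member, or $\emptyset$ if none remains.

The teacher runs this deletion process through all words, using the true labels. The hypothesis $p^*$ is never deleted. Whenever the majority label is wrong, at least half of the members are deleted. This happens at most $\log|\mathcal B_i|\le R_k+\log k$ times.

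The teacher adds these words to the manual, together with the last word causing a deletion, if there is one. On any correct sequence containing the manual, the learner's process agrees with the teacher's through the last deletion. Every hypothesis that then remains has language $L$.

*Claim 3.* At most $k(R_k+1)^k$ further positive examples suffice.

*Proof.* Call a member of $\mathcal B$ a survivor if it generates all positive examples so far. The learner outputs the intersection of the languages of the survivors.

While some survivor $p$ has $L\not\subseteq L(p)$, the teacher adds a word $x\in L\setminus L(p)$. When this stops, the intersection is $L$, because $p^*$ survives. Further correct examples do not change it.

To count the steps, use the groups of Lemma 8. Let $Y$ be the set of at most $R_k$ varying nodes of a group. Call a set $Z\subseteq Y$ with $|Z|\le k$ *avoided* if it is disjoint from $\mathrm{free}(p')$ for some survivor $p'$ of that group. A set that ceases to be avoided never becomes avoided again.

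Consider a step with $p$ and $x$, and work in the group of $p$. For each parse tree $g$ of $x$, the set $\mathrm{diff}(g)\setminus\mathrm{free}(p)$ is nonempty by Lemma 4. If it meets $Y$, select one of its nodes in $Y$. The selected nodes form a set $Z$ with $|Z|\le k$, which is avoided because of $p$.

Let $p'$ be a member of this group that survives the step. Then $\mathrm{diff}(g)\subseteq\mathrm{free}(p')$ for some parse tree $g$ of $x$. Hence

$$\emptyset\ne\mathrm{diff}(g)\setminus\mathrm{free}(p)\subseteq\mathrm{free}(p')\setminus\mathrm{free}(p)\subseteq Y.$$

So a node was selected for $g$, and it lies in $\mathrm{free}(p')$. Thus $Z$ is no longer avoided. Each of the at most $k$ groups has at most $(R_k+1)^k$ sets $Z$, which proves the claim.

Adding $|T_i|\le1+kR_k$ to the bounds of Claims 2 and 3 gives the theorem. □

**Corollary 1.** *As $s\to\infty$, we have $M(s,k)=2^{\Theta(s)}$ uniformly for $2\le k\le2^s$, and $M^+(s,k)=2^{\Theta(s)}$ for each fixed $k\ge2$. Moreover, $M(s,\infty)=\infty$ for $s\ge27$.*

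*Proof.* The lower bounds follow from Theorem 1, with $r$ proportional to $s$, and from Theorem 2. The upper bounds follow from Theorem 3 and Lemma 1. □

## 8. Conclusion

Under the condition of Goldman and Mathias, the two-example manual of Shinohara and Miyano extends to every finitely ambiguous grammar as a manual of bounded size. From ambiguity two onward, the worst-case size is exponential in the size of the grammar.

Two questions remain. We do not know whether bounded manuals exist for every grammar whose ambiguity grows polynomially with the length of the word. Nor do we know whether the learners of Theorem 3 can run in polynomial time for a fixed grammar, as the learner for unambiguous grammars does.
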